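\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=black,linkcolor=black,urlcolor=black}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Convergence Rates of the Proximal Point Algorithm\\ with Relative Errors or Variable Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known tight rate in subgradient norm of the proximal point algorithm assumes that every subproblem is solved exactly and in one fixed metric.
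We remove both assumptions.
For arbitrary step sizes and any relative error tolerance $\sigma\in[0,1)$, or equivalently for metrics that vary freely within a factor $(1+\sigma)/(1-\sigma)$,
we find the exact worst case of the last subgradient norm, of the smallest subgradient norm and of the function value.
The theorem of Gu and Yang is the case $\sigma=0$.
After $N$ equal steps, the worst last subgradient norm has order $N^{-\sqrt{1-\sigma^2}}$.
For nonincreasing tolerances $\sigma_k$, the order $1/N$ is retained if and only if $\sum_k\sigma_k^2/k<\infty$.
We also prove a function value bound conjectured by Barr\'e, Taylor and Bach.

\bigskip
\noindent\textbf{Keywords:}
proximal point algorithm, relative error, variable metric, subgradient norm, tight convergence rate.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}
\min_{x\in\mathbb{R}^n} f(x),
\end{equation}
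where $f$ belongs to the class $\mathcal{F}_{0,\infty}(\mathbb{R}^n)$ of closed proper convex functions and has a minimizer $x_*$.
The starting point $x_0$ always satisfies $\|x_0-x_*\|\le R$.
One step of the proximal point algorithm (PPA) with step size $\alpha_k$ finds $x_k$ and $g_k\in\partial f(x_k)$ such that $x_{k-1}-x_k=\alpha_kg_k$.
Algorithm~\ref{alg} relaxes this equation to an inequality.

\begin{algorithm}[h]
\caption{PPA with relative errors or variable metrics}
\label{alg}
\SetKwInOut{Input}{input}
\Input{$f\in\mathcal{F}_{0,\infty}(\mathbb{R}^n)$, $x_0\in\mathbb{R}^n$, step sizes $\alpha_1,\dots,\alpha_N>0$, and $\kappa_1,\dots,\kappa_N\ge1$.}
\For{$k=1:N$}{find $x_k$ and $g_k\in\partial f(x_k)$ such that $d_k=x_{k-1}-x_k$ satisfies
\begin{equation}\label{step}
\ip{d_k-\alpha_kg_k}{d_k-\kappa_k\alpha_kg_k}\le0.
\end{equation}}
\end{algorithm}

\noindent For $\kappa_k\equiv1$ this is the exact PPA. In general, \eqref{step} describes each of two classical methods.
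\begin{enumerate}[(i)]
\item \emph{Relative errors.} For $\lambda_k>0$ and $\sigma_k\in[0,1)$, Rockafellar's stopping rule
\begin{equation}\label{rel}
\|\lambda_kg_k-d_k\|\le\sigma_k\|d_k\|
\end{equation}
becomes \eqref{step} after squaring, with $\alpha_k=\lambda_k/(1+\sigma_k)$ and $\kappa_k=(1+\sigma_k)/(1-\sigma_k)$.
\item \emph{Variable metrics.} Let $x_k$ minimize $f(y)+\frac12\ip{H_k^{-1}(y-x_{k-1})}{y-x_{k-1}}$, where $H_k$ is symmetric and $\alpha_kI\preceq H_k\preceq\kappa_k\alpha_kI$.
Then $d_k=H_kg_k$, and \eqref{step} holds.
Conversely, \eqref{step} says that $d_k-\frac{\kappa_k+1}{2}\alpha_kg_k$ has norm at most $\frac{\kappa_k-1}{2}\alpha_k\|g_k\|$.
This vector is the image of $g_k$ under a multiple of a symmetric orthogonal matrix, which yields such an $H_k$.
\end{enumerate}

The PPA is due to Martinet \cite{Mar70}.
Rockafellar \cite{Roc76} used \eqref{rel} with $\sum_k\sigma_k<\infty$.
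Solodov and Svaiter \cite{SS99} allowed a constant tolerance by adding an extragradient correction, and the complexity of that method is studied in \cite{MS10}.
Analyses with variable metrics usually require the changes of metric to be summable, see, e.g., \cite{PLS08}.
Algorithm~\ref{alg} has no correction step, and we assume no summability.

\subsection{Known rates in subgradient norm and function value}

For the exact PPA, the worst case is known in both measures.

\begin{theorem}[{\cite[Theorem~4.1]{GY23}, \cite[Theorem~4.1]{THG17}}]\label{old}
If $\kappa_k\equiv1$, then
\[
\|g_N\|\le\frac{R}{\sum_{k=1}^N\alpha_k},\qquad
f(x_N)-f(x_*)\le\frac{R^2}{4\sum_{k=1}^N\alpha_k},
\]
and each bound is attained in dimension one.
\end{theorem}

\noindent The first bound was conjectured by Taylor, Hendrickx and Glineur \cite{THG17} and proved by Gu and Yang \cite{GY23} through performance estimation.
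As recorded in \cite{WMYZ24}, it also follows from the work of G\"uler \cite{Gul91}.
Since then, Wang et al.\ \cite{WMYZ24} have obtained tight rates for several relaxation schedules, and Berg Thomsen et al.\ \cite{BUGDT26} have given a short potential function proof of both bounds.
These results all concern exact proximal steps in a fixed metric.

The closest work on inexact steps is that of Barr\'e, Taylor and Bach.
Their numerical solutions of the performance estimation problem led to the following statement, in which $\partial_\varepsilon f$ is the $\varepsilon$-subdifferential.

\begin{conjecture}[\cite{BTB23}]\label{conj}
Let $\lambda>0$ and $\sigma\in[0,1)$. If
\begin{equation}\label{gap}
g_k\in\partial_{\varepsilon_k}f(x_k),\qquad
\|\lambda g_k-d_k\|^2+2\lambda\varepsilon_k\le\sigma^2\|d_k\|^2
\end{equation}
for $1\le k\le N$, then
$f(x_N)-f(x_*)\le(1+\sigma)R^2\big/\bigl(4\lambda N^{\sqrt{1-\sigma^2}}\bigr)$.
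\end{conjecture}

\noindent We know of no proof of this conjecture, and of no tight rate in subgradient norm for $\sigma>0$.
One difficulty is that errors destroy two properties of the exact PPA: neither $\|x_k-x_*\|$ nor $\|g_k\|$ needs to decrease.

\subsection{Contributions and outline}

Put $A_k=\sum_{i\le k}\alpha_i$, $B_k=\sum_{i\le k}\kappa_i\alpha_i$ and $T=A_N$.
For $0\le t\le T$, define
\begin{equation}\label{defs}
\begin{gathered}
h_k(t)=(t-A_k)(t+B_k),\qquad m(t)=\Bigl(\max_{0\le k\le N}h_k(t)\Bigr)^{1/2},\\
\Lambda(t)=t\exp\Bigl(-\int_0^t\Bigl(\frac1r-\frac1{m(r)}\Bigr)\,dr\Bigr).
\end{gathered}
\end{equation}
We have $m(t)\ge t$, with equality for $t\le\alpha_1$, so the integral is finite.
A tilde marks any quantity computed from the reversed data $(\alpha_N,\kappa_N),\dots,(\alpha_1,\kappa_1)$.
Our main result, Theorem~\ref{main}, is that the bounds
\begin{align}
\|g_N\|&\le\frac{R}{2\max_{0\le t\le T}\sqrt{\Lambda(t)\tilde\Lambda(T-t)}},\label{last}\\
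\min_{1\le k\le N}\|g_k\|&\le\frac{R}{2\max_{0\le t\le T}\sqrt{\Lambda(t)\,(T-t)}},\label{best}\\
f(x_N)-f(x_*)&\le\frac{R^2}{4\Lambda(T)}\label{value}
\end{align}
hold and are attained, for every $N$, all step sizes and every constant $\kappa_k\equiv\kappa\ge1$.
When $\kappa=1$ we have $\Lambda(t)=\tilde\Lambda(t)=t$, which gives back Theorem~\ref{old}.

The $\kappa_k$ may also vary. For \eqref{best} and \eqref{value} we only need that
\begin{equation}\label{H1}
(\kappa_k-1)(T-A_{k-1})\ \text{ is nonincreasing in }k,\tag{H1}
\end{equation}
which holds for every nonincreasing sequence $\kappa_k$.
For \eqref{last} we also need \eqref{H1} for the reversed data, that is,
\begin{equation}\label{H2}
(\kappa_k-1)A_k\ \text{ is nondecreasing in }k.\tag{H2}
\end{equation}

Under the rule \eqref{rel} with constant $\lambda$ and $\sigma$, we deduce that
\[
\|g_N\|\le\frac{(1+\sigma)R}{\lambda N^{\sqrt{1-\sigma^2}}},
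\]
and that this exponent is optimal.
The smallest subgradient norm has the exponent $(1+\sqrt{1-\sigma^2})/2$, which is larger whenever $\sigma>0$.
We also prove Conjecture~\ref{conj}, and characterize the nonincreasing tolerances for which $\|g_N\|=O(1/N)$.

Some ingredients of the proof have earlier sources.
The weights in our potential extend the multipliers used for exact methods in \cite{DT14,THG17}.
Using one part of a run to reduce the function value and the rest to reduce the gradient is an idea found in Nesterov \cite{Nes12}.
The symmetry between the two parts under reversal of the steps is analogous to the H-duality of Kim et al.\ \cite{KOPR23}.

Section~2 describes the functions $m$ and $\Lambda$.
Section~3 constructs the potential and analyzes one step.
Section~4 proves the three rates, their tightness and the consequences above, and Section~5 closes the paper.

\section{Thresholds and the splitting time}

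For $1\le k\le N$, let
\[
D_k(t)=(\kappa_k-1)(t-A_{k-1})-A_{k-1}-B_k=\kappa_k(t-A_k)-(t+B_{k-1}).
\]
The second expression gives
\begin{equation}\label{hid}
h_k(t)-h_{k-1}(t)=\alpha_kD_k(t),\qquad
\kappa_k(t-A_{k-1})(t-A_k)-h_{k-1}(t)=(t-A_{k-1})D_k(t).
\end{equation}

\begin{definition}[Thresholds]
The $k$th threshold is the zero of $D_k$,
\[
t_k=A_k+\frac{A_k+B_{k-1}}{\kappa_k-1},
\]
with $t_k=+\infty$ if $\kappa_k=1$.
For $t\in(0,T]$, let $p(t)$ be the number of indices $k$ with $t_k<t$.
Let $I_k$ be the closure in $(0,T]$ of $\{t:p(t)=k\}$.
\end{definition}

\begin{lemma}\label{scalar}
Assume \eqref{H1}. The thresholds below $T$ are $t_1<\dots<t_{p(T)}$.
For $t\in I_k$ we have $t>A_k$ and $m(t)^2=h_k(t)$. Moreover:
\begin{enumerate}[(i)]
\item If $k>p(t)$ and $t\ge A_{k-1}$, then $\kappa_k(t-A_{k-1})(t-A_k)\le m(t)^2$. Equality holds if $t=t_k$.
\item The ratio $\Lambda(t)/(\sqrt{t-A_k}+\sqrt{t+B_k})^2$ is constant on $I_k$, and $\Lambda(t)=m(t)=t$ on $I_0$.
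\item The functions $m$ and $\Lambda$ are strictly increasing, while $\Lambda(t)/m(t)$ and $\Lambda(t)/t$ are nonincreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $t\le T$ and $D_{k+1}(t)\ge0$, so that $t>A_k$.
The quotient $(t-A)/(T-A)$ is nonincreasing in $A<T$.
Hence \eqref{H1} gives $(\kappa_k-1)(t-A_{k-1})\ge(\kappa_{k+1}-1)(t-A_k)$, and so $D_k(t)>D_{k+1}(t)\ge0$.
This proves the ordering of the thresholds.
Thus $D_k(t)>0$ exactly when $k\le p(t)$, and $m(t)^2=h_{p(t)}(t)$ by \eqref{hid}.
The claims on $I_k$ follow from continuity and $t_k>A_k$.

Part (i) follows from the second identity in \eqref{hid}.
On $I_k$, both $\Lambda(t)$ and $(\sqrt{t-A_k}+\sqrt{t+B_k})^2$ have logarithmic derivative $1/m(t)$, which proves (ii).
Inside $I_k$, the derivative $m'(t)$ is the ratio of the arithmetic and geometric means of $t-A_k$ and $t+B_k$, so $m'\ge1$.
Now (iii) follows from $(\log(\Lambda/m))'=(1-m')/m$ and $m(t)\ge t$.
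\end{proof}

Since $\Lambda'/\Lambda=1/m$, the maximum in \eqref{best} is reached at the unique $t\in(0,T)$ with $m(t)=T-t$.
Under \eqref{H1} and \eqref{H2}, the maximum in \eqref{last} is reached at the unique $t\in(0,T)$ with $m(t)=\tilde m(T-t)$.
In each case we call this $t$ the \emph{splitting time}.
For \eqref{value}, the splitting time is $t=T$.

\section{The potential function}

\subsection{The weights}

For a vector $x$, a number $F$ and parameters $-\mu<u\le\mu$, put
\[
P(x,F;u,\mu)=\frac{u\|x\|^2+(\mu^2-u^2)F}{(\mu+u)^2}.
\]
This expression is nondecreasing in $F$. When $u=\mu$ the term in $F$ is omitted, so $F=+\infty$ causes no difficulty.

\begin{lemma}\label{inv}
Assume \eqref{H1}, and fix $x$ and $F$.
Then $\Lambda(t)P(x,F;t-A_k,m(t))$ is constant on $I_k$, and it equals $\|x\|^2/4$ if $k=0$.
If $k\ge1$, then $P(x,F;A_k-t,m(t))/\Lambda(t)$ is also constant on $I_k$.
\end{lemma}

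\begin{proof}
Write $C=A_k+B_k$ and $E=(\sqrt{t-A_k}+\sqrt{t+B_k})^2$. From $m(t)^2=h_k(t)$ we obtain
\[
P(x,F;t-A_k,m(t))=\frac{\|x\|^2+CF}{E},\qquad
P(x,F;A_k-t,m(t))=\frac{CF-\|x\|^2}{C^2}\,E.
\]
It remains to apply Lemma~\ref{scalar}(ii).
\end{proof}

\begin{definition}[Admissible triples]
A triple $(u,u',\mu)$ is \emph{admissible} for step $k$ if
\[
u-u'=\alpha_k,\qquad -\mu\le u'<u\le\mu,\qquad \kappa_kuu'\le\mu^2,
\]
where $u'=-\mu$ is allowed only for $k=N$.
It is \emph{critical} if, in addition, $\kappa_kuu'=\mu^2$.
\end{definition}

For an admissible triple we write $\tau=\mu+u$ and $\tau'=\mu+u'$.
If $\tau'>0$, then $u/\tau>u'/\tau'$.
When $uu'>0$ we also write $a=\tau^2/u$ and $a'=\tau'^2/u'$. Then
\begin{equation}\label{aa}
a'-a=\alpha_k\Bigl(\frac{\mu^2}{uu'}-1\Bigr)\ge(\kappa_k-1)\alpha_k,
\end{equation}
with equality for critical triples. Also $a'-a>0$, because $uu'<\mu^2$.

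Lemma~\ref{scalar}(i) and the inequality $m(t)\ge t$ provide two kinds of critical triples for step $k$, under \eqref{H1} and \eqref{H2} respectively:
\begin{align}
&\bigl(t_k-A_{k-1},\ t_k-A_k,\ m(t_k)\bigr), &&\text{if }t_k<T,\label{fw}\\
&\bigl(\tilde A_i-\tilde t_i,\ \tilde A_{i-1}-\tilde t_i,\ \tilde m(\tilde t_i)\bigr), &&\text{if }\tilde t_i<T,\text{ where }i=N+1-k.\label{bw}
\end{align}
In \eqref{fw}, $u$ and $u'$ are positive.
In \eqref{bw} they are negative, and $\tau'=0$ exactly when $k=N$.

\subsection{One step of the algorithm}

Fix a run of Algorithm~\ref{alg} and a level $\bar f$.
For the subgradient bounds we take $\bar f=f(x_N)$.
For the function value bound we take $\bar f=f(x_*)$ and allow only $u,u'\ge0$.
Let $z(u)=x_*$ for $u\ge0$ and $z(u)=x_N$ for $u<0$, so that $f(z(u))\le\bar f$ in all cases.
The potential is
\[
P_k(u,\mu)=P\bigl(x_k-z(u),\,f(x_k)-\bar f;\,u,\mu\bigr).
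\]
In the one boundary case that we need, we set $P_N(-\mu,\mu)=\mu\|g_N\|^2$.

\begin{lemma}\label{one}
If $(u,u',\mu)$ is admissible for step $k$, then $P_k(u',\mu)\le P_{k-1}(u,\mu)$.
\end{lemma}

\begin{proof}
Write $g=g_k$, $\delta=d_k-\alpha_kg$ and $\gamma=\ip{g}{\delta}$. Condition \eqref{step} gives
\begin{equation}\label{gam}
\|\delta\|^2\le(\kappa_k-1)\alpha_k\gamma,\qquad\gamma\ge0.
\end{equation}
The affine function $\ell(x)=f(x_k)-\bar f+\ip{g}{x-x_k}$ is a minorant of $f-\bar f$.
For $z=z(u)$, the number $b=-\ell(z)$ is therefore nonnegative.
Since $\ell(x)=\ip{g}{x-z}-b$, expanding the square shows that
\begin{equation}\label{square}
P(x-z,\ell(x);u,\mu)=\ell(x)-u\|g\|^2+\frac{u}{\tau^2}\|x-z-\tau g\|^2+\frac{2u}{\tau}\,b.
\end{equation}
Define $z'$ and $b'$ in the same way from $u'$, and let $\eta=x_{k-1}-z-\tau g$ and $\eta'=x_k-z'-\tau'g$.
We use \eqref{square} at $x_{k-1}$ with $u$, and at $x_k$ with $u'$.
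As $\ell(x_{k-1})\le f(x_{k-1})-\bar f$, we obtain
\begin{equation}\label{diff}
P_{k-1}(u,\mu)-P_k(u',\mu)\ge\gamma+\frac{u}{\tau^2}\|\eta\|^2-\frac{u'}{\tau'^2}\|\eta'\|^2+\frac{2u}{\tau}\,b-\frac{2u'}{\tau'}\,b'.
\end{equation}
If $\tau'=0$, then $k=N$ and $P_N(u',\mu)=\ell(x_N)-u'\|g\|^2$.
In that case \eqref{diff} holds with the two terms containing $\tau'$ deleted.
There are three cases.

\noindent(i) If $u\ge0\ge u'$, every term on the right of \eqref{diff}, taken with its sign, is nonnegative.

\noindent(ii) If $uu'>0$ and $\tau'>0$, then $z=z'$, $b=b'$ and $\eta-\eta'=\delta$.
The last two terms of \eqref{diff} have a nonnegative sum.
By \eqref{aa} and \eqref{gam}, $\gamma\ge\|\delta\|^2/(a'-a)$.
So the sum of the first three terms is at least
\[
\frac{\|\eta-\eta'\|^2}{a'-a}+\frac{\|\eta\|^2}{a}-\frac{\|\eta'\|^2}{a'}
=\frac{aa'}{a'-a}\Bigl\|\frac{\eta}{a}-\frac{\eta'}{a'}\Bigr\|^2\ge0.
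\]

\noindent(iii) If $uu'>0$ and $\tau'=0$, then $z=x_N$, $b=0$, $\eta=\delta$ and $a'=0$.
The right side of \eqref{diff} is $\gamma+\|\delta\|^2/a$, which is nonnegative because again $\gamma\ge\|\delta\|^2/(a'-a)$.
\end{proof}

The worst case will be assembled from the steps described next.

\begin{lemma}\label{equal}
Let $(u,u',\mu)$ be critical for step $k$. For vectors $g$ and $w$, put
\begin{equation}\label{pair}
x=\tau g+aw,\qquad x'=\tau'g+a'w.
\end{equation}
Then
\[
P(x,\ip{g}{x};u,\mu)=\mu\|g\|^2+a\ip{w}{w+g},
\]
and the same identity holds for $x',u',a'$ if $\tau'>0$.
If $\ip{w}{w+g}=0$, then $d_k=x-x'$ and $g_k=g$ satisfy \eqref{step}.
\end{lemma}

\begin{proof}
The identities are \eqref{square} with $z=0$ and $\ell=\ip{g}{\cdot}$.
Equality in \eqref{aa} gives $x-x'=\alpha_kg-(\kappa_k-1)\alpha_kw$.
Hence the left side of \eqref{step} equals $(\kappa_k-1)^2\alpha_k^2\ip{w}{w+g}$.
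\end{proof}

\section{Proof of the tight rates}

In the first two subsections we assume \eqref{H1}, and also \eqref{H2} whenever \eqref{last} is concerned.

\subsection{The upper bounds}

Consider the function $t\mapsto\Lambda(t)P_{p(t)}(t-A_{p(t)},m(t))$ on $(0,T]$.
By Lemma~\ref{inv}, it starts at $\|x_0-x_*\|^2/4$ and is constant between thresholds.
By Lemma~\ref{one} with the triple \eqref{fw}, it cannot jump up at a threshold.
It is therefore at most $R^2/4$.
Next, if $k>p(t)$ and $A_k\le t$, then $(t-A_{k-1},t-A_k,m(t))$ is admissible for step $k$ by Lemma~\ref{scalar}(i).
Further applications of Lemma~\ref{one} give
\begin{equation}\label{forward}
P_k(t-A_k,m(t))\le\frac{R^2}{4\Lambda(t)}\qquad\text{whenever }k\ge p(t)\text{ and }A_k\le t.
\end{equation}

\noindent(i) \emph{The function value.}
Take $\bar f=f(x_*)$, $t=T$ and $k=N$.
The left side of \eqref{forward} is then $f(x_N)-f(x_*)$, and \eqref{value} follows.

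\medskip
\noindent(ii) \emph{The smallest subgradient.}
Take $\bar f=f(x_N)$ and $t\in(0,T)$, and choose $k$ with $A_{k-1}<t\le A_k$.
Then $k-1\ge p(t)$, because $A_{p(t)}<t$.
Convexity and \eqref{gam} give $f(x_{j-1})-f(x_j)\ge\ip{g_j}{d_j}\ge\alpha_j\|g_j\|^2$ for all $j$.
Dropping the last two terms of \eqref{square}, we find
\begin{align*}
P_{k-1}(t-A_{k-1},m(t))&\ge f(x_k)-f(x_N)+\ip{g_k}{d_k}-(t-A_{k-1})\|g_k\|^2\\
&\ge(T-t)\min_j\|g_j\|^2.
\end{align*}
Together with \eqref{forward}, this proves \eqref{best}.

\medskip
\noindent(iii) \emph{The last subgradient.}
Take $\bar f=f(x_N)$, and consider on $(0,T)$ the function
\[
s\mapsto P_{N-\tilde p(s)}\bigl(\tilde A_{\tilde p(s)}-s,\tilde m(s)\bigr)\big/\tilde\Lambda(s).
\]
While $\tilde p(s)=0$, it equals $P_N(-s,s)/s=\|g_N\|^2$.
It is constant between the thresholds $\tilde t_i$, by Lemma~\ref{inv} for the reversed data.
By Lemma~\ref{one} with the triple \eqref{bw}, it cannot jump down at a threshold.
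So it is at least $\|g_N\|^2$ throughout.

Now let $t$ be the splitting time, and put
\begin{equation}\label{split}
s=T-t,\qquad\mu=m(t)=\tilde m(s),\qquad p=p(t),\qquad q=N-\tilde p(s).
\end{equation}
By Lemma~\ref{scalar}, $A_p<t<A_q$.
We claim that $(t-A_{k-1},t-A_k,\mu)$ is admissible for step $k$ when $p<k\le q$.
The range conditions hold because $\mu\ge\max\{t,s\}$.
If $t\ge A_{k-1}$, the product condition is Lemma~\ref{scalar}(i).
If $t<A_{k-1}$, it is the same statement for the reversed data, at the point $s$ and the index $N+1-k>\tilde p(s)$.
Since $\tilde A_{N-q}-s=t-A_q$, Lemma~\ref{one} and \eqref{forward} yield
\[
\tilde\Lambda(s)\|g_N\|^2\le P_q(t-A_q,\mu)\le P_p(t-A_p,\mu)\le\frac{R^2}{4\Lambda(t)}.
\]
This is \eqref{last}.

\subsection{The worst-case functions}

One construction serves all three bounds.
Let $t$ be the splitting time of the bound in question, and put $\mu=m(t)$ and $p=p(t)$.
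For \eqref{last}, take $s$ and $q$ from \eqref{split}. For the other two bounds, take $q=N$.
In all cases $p<q$ and $\mu+t\ge T$.

\medskip
\noindent\emph{The subgradients.}
We prescribe
\begin{equation}\label{norms}
\|g_k\|^2=
\begin{cases}
\dfrac{\mu\,\Lambda(t)}{m(t_k)\Lambda(t_k)},&1\le k\le p,\\[2ex]
1,&p<k\le q,\\[1ex]
\dfrac{\mu\,\tilde\Lambda(\tilde t_i)}{\tilde m(\tilde t_i)\tilde\Lambda(s)},&q<k\le N,\quad i=N+1-k.
\end{cases}
\end{equation}
By Lemma~\ref{scalar}(iii), these numbers are nonincreasing for $k\le q$ and nondecreasing for $k\ge q$.
Hence there are mutually orthogonal vectors $e$ and $\zeta_k$ ($k\le p$ or $k>q$) in $\mathbb{R}^N$, with $\|e\|=1$, such that
\[
g_k=e\ \ (p<k\le q),\qquad g_k=g_{k+1}+\zeta_k\ \ (k\le p),\qquad g_k=g_{k-1}+\zeta_k\ \ (k>q)
\]
have the prescribed norms. Orthogonality gives
\begin{equation}\label{gram}
\ip{g_j}{g_l}\le\|g_l\|^2\ \text{ for all }j,l,\quad\text{with equality if }j\le l\le q\text{ or }q\le l\le j.
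\end{equation}

\noindent\emph{The middle steps.}
Put $x_k=(\mu+t-A_k)e$ for $p\le k\le q$.
These points are nonnegative multiples of $g_q$.
Steps $p+1,\dots,q$ satisfy \eqref{step}, because $d_k=\alpha_kg_k$.
Also $P(x_k,\ip{e}{x_k};t-A_k,\mu)=\mu$ whenever $x_k\ne0$, in particular for $k=p$, and for $k=q$ if $q<N$.

\medskip
\noindent\emph{The first steps.}
We define $x_{p-1},\dots,x_0$ in this order, keeping two properties of $x_k$.
It is a nonnegative combination of $g_{k+1},\dots,g_q$, and
\begin{equation}\label{invA}
\Lambda(r)\,P\bigl(x_k,\ip{g_{k+1}}{x_k};r-A_k,m(r)\bigr)=\mu\Lambda(t)\qquad(r\in I_k).
\end{equation}
By Lemma~\ref{inv}, it suffices to check \eqref{invA} at one point of $I_k$.
For $k=p$, it holds at $r=t$.

Given $x_k$ with $1\le k\le p$, take the critical triple \eqref{fw} and put
\[
w=(x_k-\tau'g_k)/a',\qquad
x_{k-1}=\tau g_k+aw=\frac{a}{a'}\,x_k+a\Bigl(\frac u\tau-\frac{u'}{\tau'}\Bigr)g_k.
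\]
Both coefficients on the right are positive.
Since $\zeta_k\perp x_k$, we have $\ip{g_k}{x_k}=\ip{g_{k+1}}{x_k}$.
So \eqref{invA} at $r=t_k$ and \eqref{norms} give
\[
P\bigl(x_k,\ip{g_k}{x_k};u',m(t_k)\bigr)=m(t_k)\|g_k\|^2.
\]
Lemma~\ref{equal} now shows that $\ip{w}{w+g_k}=0$.
By the same lemma, step $k$ satisfies \eqref{step}, and \eqref{invA} holds for $k-1$ at $r=t_k$.
This completes the induction. For $k=0$, \eqref{invA} reads
\begin{equation}\label{radius}
\|x_0\|^2=4\mu\Lambda(t).
\end{equation}

\noindent\emph{The last steps.}
These occur only if $q<N$.
We define $x_{q+1},\dots,x_N$ in this order.
For $q\le k<N$, we keep $x_k$ a nonnegative combination of $g_q,\dots,g_k$, with
\begin{equation}\label{invB}
P\bigl(x_k,\ip{g_k}{x_k};\tilde A_{N-k}-r,\tilde m(r)\bigr)\big/\tilde\Lambda(r)=\mu/\tilde\Lambda(s)\qquad(r\in\tilde I_{N-k}).
\end{equation}
Again one point suffices, and for $k=q$ the identity holds at $r=s$.

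Given $x_{k-1}$, let $i=N+1-k$, take the critical triple \eqref{bw}, and put
\[
w=(x_{k-1}-\tau g_k)/a,\qquad x_k=\tau'g_k+a'w.
\]
Since $\zeta_k\perp x_{k-1}$, identity \eqref{invB} for $k-1$ at $r=\tilde t_i$ and \eqref{norms} give
\[
P\bigl(x_{k-1},\ip{g_k}{x_{k-1}};u,\tilde m(\tilde t_i)\bigr)=\tilde m(\tilde t_i)\|g_k\|^2.
\]
By Lemma~\ref{equal}, $\ip{w}{w+g_k}=0$ and step $k$ satisfies \eqref{step}.
If $k<N$, the lemma also gives \eqref{invB} for $k$ at $r=\tilde t_i$, and
\[
x_k=\frac{a'}{a}\,x_{k-1}+a'\Bigl(\frac{u'}{\tau'}-\frac u\tau\Bigr)g_k
\]
has positive coefficients because $a,a'<0$.
If $k=N$, then $\tau'=a'=0$ and $x_N=0$.

\medskip
\noindent\emph{The function.}
Let
\[
f(x)=\max\{0,\ip{g_1}{x},\dots,\ip{g_N}{x}\},\qquad x_*=0.
\]
Each $x_k$ with $k\ge1$ is a nonnegative combination of vectors $g_l$ with $l$ between $k$ and $q$.
By \eqref{gram}, $\ip{g_k}{x_k}$ is nonnegative and at least $\ip{g_j}{x_k}$ for every $j$.
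Thus $g_k\in\partial f(x_k)$, and we have built a run of Algorithm~\ref{alg}.

In the case of \eqref{value}, $f(x_N)=\mu$.
In the case of \eqref{best}, $\min_k\|g_k\|=1$ and $\mu=T-t$.
In the case of \eqref{last}, $\|g_N\|^2=\mu/\tilde\Lambda(s)$.
This last identity follows from \eqref{norms}, for $q<N$ as well as for $q=N$, because $\tilde\Lambda=\tilde m$ on $\tilde I_0$.
In view of \eqref{radius}, the bound in question is an equality for $R=\|x_0\|$.
Multiplying all $x_k$ and $g_k$ by a common positive factor gives any other $R>0$.
We have proved our main result.

\begin{theorem}\label{main}
Let $\alpha_1,\dots,\alpha_N>0$ and $\kappa_1,\dots,\kappa_N\ge1$ satisfy \eqref{H1}.
Every run of Algorithm~\ref{alg} on a function $f\in\mathcal{F}_{0,\infty}(\mathbb{R}^n)$, with $\|x_0-x_*\|\le R$ for a minimizer $x_*$, satisfies \eqref{best} and \eqref{value}.
If \eqref{H2} also holds, it satisfies \eqref{last}.
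Each bound is attained by a run on a piecewise linear convex function on $\mathbb{R}^N$.
In particular, for constant $\kappa_k$, all three bounds are the exact worst-case values for arbitrary step sizes.
\end{theorem}

The proof uses nothing about the norm except that it comes from an inner product.
The theorem therefore covers the weighted norms $\|x\|_M=\ip{Mx}{x}^{1/2}$ treated in \cite{GY23}.
There one replaces $g_k$ by $M^{-1}g_k$ in \eqref{step} and measures subgradients in $\|\cdot\|_{M^{-1}}$.

\subsection{Explicit rates}

\begin{corollary}\label{explicit}
Suppose that $1\le\kappa_k\le\kappa$ for all $k$, and let $c=2\sqrt\kappa/(1+\kappa)$. Then
\begin{gather*}
\|g_N\|\le\frac RT\Bigl(\frac{T^2}{\alpha_1\alpha_N}\Bigr)^{\frac{1-c}2},\qquad
\min_k\|g_k\|\le\frac RT\Bigl(\frac T{\alpha_1}\Bigr)^{\frac{1-c}2},\\
f(x_N)-f(x_*)\le\frac{R^2}{4T}\Bigl(\frac T{\alpha_1}\Bigr)^{1-c}.
\end{gather*}
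If $\alpha_k\equiv\alpha$ and $\kappa_k\equiv\kappa$, the three worst-case values are
\[
\frac{R}{\alpha N^{c}},\qquad\frac{R}{\alpha N^{(1+c)/2}},\qquad\frac{R^2}{4\alpha N^{c}},
\]
respectively, up to factors bounded above and below by positive constants depending only on $\kappa$.
For $\kappa=(1+\sigma)/(1-\sigma)$, we have $c=\sqrt{1-\sigma^2}$.
\end{corollary}

\begin{proof}
By \eqref{gam}, increasing $\kappa_k$ preserves \eqref{step}. So we may assume that $\kappa_k\equiv\kappa$. Then
\begin{equation}\label{kant}
h_k(t)=\frac{t^2}{c^2}-\kappa\Bigl(A_k-\frac{\kappa-1}{2\kappa}\,t\Bigr)^2.
\end{equation}
Hence $m(t)\le t/c$ and $\Lambda(T)\ge\alpha_1(T/\alpha_1)^c$.
As $\Lambda(t)/t$ is nonincreasing, $\Lambda(t)\ge t(\alpha_1/T)^{1-c}$ on $[0,T]$.
Likewise $\tilde\Lambda(t)\ge t(\alpha_N/T)^{1-c}$.
The upper bounds follow from Theorem~\ref{main}, with $t=T/2$ in \eqref{last} and \eqref{best}.

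For equal steps, scale so that $\alpha=1$.
Choosing $A_k=k$ nearest to $(\kappa-1)t/(2\kappa)$ in \eqref{kant} gives $t^2/c^2-m(t)^2\le\kappa/4$.
Since $t\le m(t)\le t/c$, we get $1/m(t)-c/t\le\kappa/(8t^3)$.
Integration over $[1,N]$ shows that $\Lambda=\tilde\Lambda\le\exp(\kappa/16)N^c$ on $[0,N]$.
The matching lower bounds now follow from the tightness in Theorem~\ref{main}.
\end{proof}

\begin{corollary}
Conjecture~\ref{conj} is true. The exact worst case under \eqref{gap} is the right side of \eqref{value}, with $\alpha_k\equiv\alpha=\lambda/(1+\sigma)$ and $\kappa_k\equiv\kappa=(1+\sigma)/(1-\sigma)$.
\end{corollary}

\begin{proof}
We check that Lemma~\ref{one} remains valid under \eqref{gap} when $u'\ge0$.
In its proof, subtract $\varepsilon_k$ from $\ell$, so that $\ell$ is still a minorant, and put $\gamma=\ip{g}{\delta}-\varepsilon_k$.
After division by $1-\sigma^2$, the inequality in \eqref{gap} reads
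\[
\|\delta\|^2+2\alpha\varepsilon_k\le(\kappa-1)\alpha\gamma,
\]
so \eqref{gam} holds.
The potential $P_k(u',\mu)$ exceeds $P(x_k-z',\ell(x_k);u',\mu)$ by $\varepsilon_k(\mu-u')/(\mu+u')\le\varepsilon_k$.
Thus \eqref{diff} holds with the new $\gamma$, and the rest of that proof is unchanged.

The proof of \eqref{value} uses Lemma~\ref{one} only with $u'\ge0$, so \eqref{value} holds under \eqref{gap}.
It is attained with $\varepsilon_k\equiv0$.
Finally, $\Lambda(T)\ge\alpha N^c$ gives the conjectured bound.
\end{proof}

\begin{corollary}\label{sum}
Let $\{\alpha_k\}_{k\ge1}$ be bounded above and away from zero, and let $\{\kappa_k\}_{k\ge1}$ be nonincreasing.
Let $W_N$ be the supremum of $\|g_N\|$ over all runs with $R=1$, in all dimensions.
Then
\[
W_N=O(1/N)\quad\Longleftrightarrow\quad\sum_{k\ge1}\frac{(\kappa_k-1)^2}{k}<\infty.
\]
Under the rule \eqref{rel}, this condition is $\sum_k\sigma_k^2/k<\infty$.
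\end{corollary}

\begin{proof}
Put $\theta_k=\kappa_k-1$.
The constants implied below depend only on $\kappa_1$ and on the bounds for the step sizes.
For data satisfying \eqref{H1}, Lemma~\ref{scalar} and \eqref{hid} give $m(t)^2-t^2=\sum_k\alpha_k\theta_k(t-t_k)_+$.
Also $m(t)\asymp t$, by \eqref{kant} and $B_k\le\kappa_1A_k$. Therefore
\begin{equation}\label{loss}
\log\frac{T}{\Lambda(T)}=\int_0^T\frac{m(t)^2-t^2}{t\,m(t)(m(t)+t)}\,dt
\asymp\sum_{k=1}^N\alpha_k\theta_k\int_0^T\frac{(t-t_k)_+}{t^3}\,dt.
\end{equation}
As $T\to\infty$, the $k$th term increases to $\alpha_k\theta_k/(2t_k)\asymp\theta_k^2/k$.

If the series diverges, then $\Lambda(T)/T\to0$.
The tightness of \eqref{best} gives $W_N\ge1/(2\sqrt{T\Lambda(T)})$, and so $NW_N\to\infty$.

If the series converges, replace $\theta_k$ by $\bar\theta_k=A_k^{-1}\sum_{i\le k}\alpha_i\theta_i$.
Since $\bar\theta_k\ge\theta_k$, this can only increase $W_N$.
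The sequence $\bar\theta_k$ is nonincreasing and $\bar\theta_kA_k$ is nondecreasing, so \eqref{H1} and \eqref{H2} hold.
Jensen's inequality gives $\bar\theta_k^2=O(k^{-1}\sum_{i\le k}\theta_i^2)$, whence $S=\sum_k\bar\theta_k^2/k<\infty$.
By the rearrangement inequality, $\sum_{i=1}^N\bar\theta_{N+1-i}^2/i\le S$ as well.
Applying \eqref{loss} to the new data and to their reversal shows that $T/\Lambda(T)$ and $T/\tilde\Lambda(T)$ are bounded in $N$.
As $\Lambda(t)/t$ and $\tilde\Lambda(t)/t$ are nonincreasing, \eqref{last} with $t=T/2$ gives $W_N=O(1/N)$.
\end{proof}

\section{Concluding remarks}

The tight rate $R/\sum_k\alpha_k$ of the exact PPA is one member of a family of exact worst-case rates, which covers every constant relative error tolerance and every sequence of step sizes.
A constant tolerance lowers the exponent of the rate, and it lowers it more for the last iterate than for the best one.
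On the other hand, summable tolerances are far more than the order $1/N$ requires: by Corollary~\ref{sum}, $\sigma_k=1/\log(k+2)$ is enough.

Two questions remain open.
Our worst-case functions use up to $N$ dimensions, and the rates in a fixed dimension may be better.
For tolerances that violate \eqref{H1} or \eqref{H2}, Corollary~\ref{explicit} still applies, but we do not know the exact worst case of $\|g_N\|$.

\begin{thebibliography}{99}

\bibitem{BTB23}
M.~Barr\'e, A.~B. Taylor and F.~Bach,
Principled analyses and design of first-order methods with inexact proximal operators,
Math. Program., 201 (2023), pp.~185--230.

\bibitem{BUGDT26}
D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut and A.~Taylor,
Finding simple proofs for first-order optimization,
arXiv:2607.08753, 2026.

\bibitem{DT14}
Y.~Drori and M.~Teboulle,
Performance of first-order methods for smooth convex minimization: a novel approach,
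Math. Program., 145 (2014), pp.~451--482.

\bibitem{GY23}
G.~Gu and J.~Yang,
Tight convergence rate in subgradient norm of the proximal point algorithm,
arXiv:2301.03175, 2023.

\bibitem{Gul91}
O.~G\"uler,
On the convergence of the proximal point algorithm for convex minimization,
SIAM J. Control Optim., 29 (1991), pp.~403--419.

\bibitem{KOPR23}
J.~Kim, A.~Ozdaglar, C.~Park and E.~K. Ryu,
Time-reversed dissipation induces duality between minimizing gradient norm and function value,
Advances in Neural Information Processing Systems, 36 (2023).

\bibitem{Mar70}
B.~Martinet,
R\'egularisation d'in\'equations variationnelles par approximations successives,
Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle, 4 (1970), pp.~154--158.

\bibitem{MS10}
R.~D.~C. Monteiro and B.~F. Svaiter,
On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean,
SIAM J. Optim., 20 (2010), pp.~2755--2787.

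\bibitem{Nes12}
Y.~Nesterov,
How to make the gradients small,
Optima, 88 (2012), pp.~10--11.

\bibitem{PLS08}
L.~A. Parente, P.~A. Lotito and M.~V. Solodov,
A class of inexact variable metric proximal point algorithms,
SIAM J. Optim., 19 (2008), pp.~240--260.

\bibitem{Roc76}
R.~T. Rockafellar,
Monotone operators and the proximal point algorithm,
SIAM J. Control Optim., 14 (1976), pp.~877--898.

\bibitem{SS99}
M.~V. Solodov and B.~F. Svaiter,
A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator,
Set-Valued Anal., 7 (1999), pp.~323--345.

\bibitem{THG17}
A.~B. Taylor, J.~M. Hendrickx and F.~Glineur,
Exact worst-case performance of first-order methods for composite convex optimization,
SIAM J. Optim., 27 (2017), pp.~1283--1313.

\bibitem{WMYZ24}
B.~Wang, S.~Ma, J.~Yang and D.~Zhou,
Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum,
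arXiv:2410.08890, 2024.

\end{thebibliography}

\end{document}
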